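# RESILIENT ESTIMATION FROM ANONYMOUS SENSORS: NOISE DIVERSITY REPLACES IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Resilient estimators for the Internet of Things commonly keep a running average for every device, so they must know who sent each reading. This paper studies estimation from anonymous readings. At each time step, a fusion center receives the unordered readings of $N$ sensors with independent, zero-mean, finite-variance noise. A fixed set of $s<N/2$ sensors reports arbitrary values, chosen without seeing the current noise of the others. We show that strongly consistent estimation remains possible. For a bounded parameter and known, regular noise laws (Gaussian, for example), the minimax error after $t$ steps has order $t^{-1/(2\kappa)}$, where the explicit integer $\kappa$ depends on $s$ and on the number of sensors with each law. Identical sensors give $t^{-1/(4s+2)}$. The rate $t^{-1/2}$ is attained if and only if at least $2s+1$ different laws occur. For a bounded scalar parameter and Gaussian noise of unknown variances, $3s+1$ distinct variances suffice for this rate and, when $N\ge4s$, $3s$ do not. If the attacker does see the current readings, one attacked sensor rules out consistency under Gaussian noise.

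***Index Terms***— Estimation, Security, Anonymity, Internet of Things

## 1. INTRODUCTION

Crowdsensing systems for air quality and traffic collect readings from devices that people carry. A sequence of readings tied to one device can reveal its owner's habits. A system may therefore pass each round of reports through a shuffler, which removes the senders' identities [2]. Personal devices are also easy to tamper with, so the system must withstand falsified data without knowing who sent anything.

Chen, Kar, and Moura [1] give a recursive estimator that is strongly consistent when fewer than half of the sensors are attacked. It first averages each sensor's stream over time and then limits the influence of each average. Behind a shuffler, the first step cannot be carried out. This paper asks whether the fusion center (FC) needs identities at all, and what it loses without them.

Our estimator averages a polynomial whose roots encode the current readings. If the attacker cannot see the current noise of the uncompromised sensors, independence makes the expected polynomial factor, with one root for each uncompromised sensor. The attacker controls the other roots and can blur any root that it approaches. Sensors with different noise laws have different roots, so the attacker must divide its effort among them. For a bounded parameter and known, regular laws, we find the best division and hence the exact minimax rate. One consequence is that making some sensors noisier can improve the rate.

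Existing work on resilient estimation from streams relies on labels. The saturated-innovation estimator in [3], the large-deviation optimal estimator in [4], and the recent $t^{-1/2}$ guarantees in [5] all use per-sensor averages. Reference [6] proves an error floor for Byzantine optimization algorithms that are invariant to permuting the workers in each round, and argues that per-worker history is needed. Its honest workers are identically distributed, and its attacker must imitate a binomial number of rare values in every round. In contrast, we fix $N$ and $s$ and let $t$ grow. The floor then disappears in our attack model, although $t^{-1/(4s+2)}$ remains of constant order until $\log t$ exceeds $s$.

References [7] and [8] quantify the price of anonymity for heterogeneous sensors as the number of sensors grows, and [7] includes Byzantine sensors that send i.i.d. data. Unlike these works, we treat a fixed team, repeated rounds, and attacks that may be coordinated and depend on the past. We borrow two ideas. Symmetric polynomials of measurements were used in [9] to avoid data association in tracking. Moment matching, exponents of the form $1/(4k+2)$, and their improvement under clustering are known for finite mixtures [10, 11], where there is no attacker. To our knowledge, the rates and diversity thresholds below are new.

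Section 2 gives the measurement and attack models. Section 3 describes the estimator and states the results, which are proved in Section 4. Section 5 works through examples, and Section 6 concludes.

## 2. BACKGROUND

Sensors $n=1,\dots,N$ measure a static parameter $\theta^*\in\Theta=[-R,R]^M$, where $R>0$. At times $t=1,2,\dots$, an uncompromised sensor reports

$$y_n(t)=\theta^*+w_n(t).\tag{1}$$

As in [1], the noise has zero mean and finite covariance, is i.i.d. over time, and is independent across sensors. Two sensors have the same *type* if their noise has the same law. There are $r$ types, with $N_1,\dots,N_r\ge1$ sensors respectively. A law is *regular* if it has a positive, locally Lipschitz density $f$ with $\int\|\nabla\log f\|^{4s+2}f<\infty$, where $s$ is defined next. Nondegenerate Gaussian, Laplace, and logistic laws are regular.

The attacker holds a fixed, unknown set $\mathcal A$ of $s$ sensors, where $1\le s<N/2$. It may replace any of their readings by arbitrary values. Let $\mathcal N$ be the complement of $\mathcal A$.

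**Assumption 1.** *Let $\mathcal G_t$ be generated by all noise and readings before time $t$ and by the readings of $\mathcal A$ at time $t$. Then $\{w_n(t)\}_{n\in\mathcal N}$ is independent of $\mathcal G_t$.*

The attacker may thus know $\theta^*$, the estimator, and the whole past. Reference [1] does not need Assumption 1, but Proposition 2 shows that it cannot be dropped here. We impose it everywhere else.

At time $t$, the FC receives only the multiset $\{y_1(t),\dots,y_N(t)\}$. It knows $N$, $s$, and $R$. An estimator $x_t$ is any function of the first $t$ multisets, and its risk is

$$\mathcal R_t=\sup_{\theta^*\in\Theta}\ \sup_{\mathcal A,\ \text{attacks}}\left(\mathbb E\|x_t-\theta^*\|^2\right)^{1/2}.$$

With labels, the coordinatewise median of the running averages has risk $O(t^{-1/2})$.

Positive constants $c,C$ may depend on $N,s,M,R$ and the noise laws, but not on $t$, $\theta^*$, or the attack. The norm of a polynomial is the Euclidean norm of its coefficients. We write $\mathrm j=\sqrt{-1}$, and $\mathbf e_l$ for the coordinate vectors.

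## 3. RESILIENT ANONYMOUS ESTIMATION

### 3.1. Estimation Algorithm

Suppose first that the FC knows the $r$ laws and the numbers $N_i$. It fixes frequencies $\omega_1,\dots,\omega_L\in\mathbb R^M$ and sets $\Phi(y)=(e^{\mathrm j\omega_l^\top y})_{l\le L}$. Let $\mu_i(\theta)=\mathbb E\,\Phi(\theta+w)$ for noise $w$ of type $i$. We require, for all $\theta,\theta'\in\Theta$,

$$\mu_i(\theta)\ne\mu_{i'}(\theta')\ \ (i\ne i'),\qquad \|\mu_i(\theta)-\mu_i(\theta')\|\ge c\|\theta-\theta'\|.\tag{2}$$

Such frequencies exist. Take $\omega_l=\omega_0\mathbf e_l$ for $l\le M$, with $0<\omega_0\le\pi/(4R)$ so small that no characteristic function of the noise vanishes at these points. This gives the second condition. For each pair $i\ne i'$, it also leaves at most one difference $\theta-\theta'$ for which $\mu_i(\theta)=\mu_{i'}(\theta')$. Distinct zero-mean laws are not translates of each other, so one further frequency excludes that difference.

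The possible type counts of $\mathcal N$ form the set

$$\mathcal M=\Big\{m\in\mathbb Z^r:0\le m_i\le N_i,\ \textstyle\sum_i m_i=N-s\Big\}.$$

With indeterminates $z\in\mathbb C$ and $\lambda\in\mathbb C^L$, define $\Pi_{\theta,m}=\prod_i(z-\lambda^\top\mu_i(\theta))^{m_i}$. Let $\mathcal Q$ be the convex hull of the products $\prod_{l=1}^s(z-\lambda^\top\xi_l)$, where $\xi_l\in\mathbb C^L$ and $\|\xi_l\|_\infty\le1$. This set is compact, and its elements are monic of degree $s$ in $z$.

The FC performs three steps at each time.

1. **Polynomial Formation:** It computes the following product, which does not depend on the order of the readings:
$$Y_t(z,\lambda)=\prod_{n=1}^N\left(z-\lambda^\top\Phi(y_n(t))\right).$$
2. **Polynomial Averaging:** It updates $\overline Y_t=\frac1tY_t+\frac{t-1}{t}\overline Y_{t-1}$.
3. **Estimate Update:** It takes $x_t$ to be the $\theta$-component of a measurably selected minimizer of
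$$\|\overline Y_t-\Pi_{\theta,m}Q\|,\qquad(\theta,m,Q)\in\Theta\times\mathcal M\times\mathcal Q.\tag{3}$$

For scalar Gaussian noise, $L=1$ suffices. The FC then stores $N$ complex averages in place of the $N$ real averages of [1].

For $M=1$ we also define a *blind* estimator, which does not know the laws. It uses the single frequency $\omega=\pi/(4R)$ and sets $\lambda=1$. In (3), it replaces $\Pi_{\theta,m}$ by $\prod_{l=1}^{N-s}(z-\rho_le^{\mathrm j\omega\theta})$ and minimizes over $\rho\in[-1,1]^{N-s}$ instead of $m$.

### 3.2. Estimation Performance

For integers $h,k\ge0$, let $g_k(h)=\min\{h,\lceil(h+k)/2\rceil\}$. Define

$$\mathcal H=\Big\{h\in\mathbb Z^r:0\le h_i\le2N_i,\ \textstyle\sum_ih_i=2(N-s)\Big\},$$

$$\kappa=\min\Big\{k\ge1:\ \textstyle\sum_{i=1}^r g_k(h_i)>N\ \text{ for every }h\in\mathcal H\Big\}.\tag{4}$$

To interpret (4), consider two competing explanations of the data whose counts of uncompromised type-$i$ sensors add up to $h_i$. Making them agree to order $k$ on that type takes $g_k(h_i)$ readings, and only $N$ readings are available.

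**Theorem 1.** *Suppose that the FC knows the laws and the numbers $N_i$.*

*(a) The estimator (3) has $\mathcal R_t\le Ct^{-1/(2\kappa)}$. For every $\theta^*\in\Theta$, every attack, and every $\tau_0<1/(2\kappa)$,*
$$\mathbb P\Big(\lim_{t\to\infty}t^{\tau_0}\|x_t-\theta^*\|=0\Big)=1.$$

*(b) If the laws are regular, every estimator has $\mathcal R_t\ge ct^{-1/(2\kappa)}$.*

**Corollary 1.** *We have*
$$\lfloor2s/r\rfloor+1\le\kappa\le2s+1,$$
*with equality on the left if $r\ge2s+1$ or if every $N_i>2s$. Hence, for known regular laws, identical sensors have minimax risk of order $t^{-1/(4s+2)}$, and the rate $t^{-1/2}$ is attainable if and only if $r\ge2s+1$.*

The threshold for the rate $t^{-1/2}$ moves when the laws are unknown.

**Theorem 2.** *Let $M=1$.*

*(a) Suppose that each noise law is symmetric about zero and that the numbers $\rho_n^*=\mathbb E\cos(\omega w_n(1))$ take at least $3s+1$ distinct nonzero values. This holds for Gaussian noise with $3s+1$ distinct variances. Then the blind estimator has $\mathcal R_t\le Ct^{-1/2}$.*

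*(b) If $N\ge4s$, there are two assignments of Gaussian laws to the sensors, each with $3s$ distinct variances, such that, for every $t$, any estimator that is not told the assignment has $\mathcal R_t\ge ct^{-1/4}$ under one of them.*

Two further results show when consistency is possible.

**Proposition 1.** *There is an estimator, using no knowledge of the noise laws, that converges almost surely to $\theta^*$ for every $\theta^*\in\mathbb R^M$ and every attack satisfying Assumption 1.*

**Proposition 2.** *Suppose that the noise is nondegenerate Gaussian and that the attacker sees the current uncompromised readings. Then, by altering one sensor, it can make two different parameter values produce the same law of the data. No estimator is consistent, however many types there are.*

## 4. PERFORMANCE ANALYSIS

### 4.1. Intermediate Results

The first lemma describes the averaged polynomial. Let $\Pi^*=\prod_{n\in\mathcal N}(z-\lambda^\top\mathbb E\,\Phi(\theta^*+w_n(1)))$.

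**Lemma 1.** *There is a random $\overline Q_t\in\mathcal Q$ such that $\epsilon_t=\|\overline Y_t-\Pi^*\overline Q_t\|$ satisfies $\mathbb P(\epsilon_t>x)\le Ce^{-ctx^2}$ for all $x>0$. The constants depend only on $N$ and $L$.*

*Proof.* Write $Y_t=H_tQ_t$, where $H_t$ collects the factors from $\mathcal N$ and $Q_t\in\mathcal Q$ those from $\mathcal A$. By Assumption 1 and independence across sensors, $\mathbb E[H_t\mid\mathcal G_t]=\Pi^*$. Since $Q_t$ is $\mathcal G_t$-measurable, the polynomials $(H_t-\Pi^*)Q_t$ are martingale differences with bounded coefficients. Let $\overline Q_t$ be the average of $Q_1,\dots,Q_t$. Apply the Azuma–Hoeffding inequality to the real and imaginary parts of each coefficient. ∎

In particular, $\mathbb E\epsilon_t^2\le C/t$, and $\epsilon_t=O(\sqrt{\log t/t})$ almost surely.

The next two lemmas isolate one cluster of roots and bound how well it can be imitated.

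**Lemma 2.** *Let $P_\nu^+$ and $P_\nu^-$ be sequences of monic univariate polynomials of degree $N$ with a common limit $P$. Let $\zeta$ be a root of $P$ of multiplicity $D$, and fix a closed disc centered at $\zeta$ that contains no other root. For large $\nu$, each $P_\nu^\pm$ has exactly $D$ roots in the disc, and the monic polynomials $A_\nu^\pm$ with these roots satisfy*
$$\|A_\nu^+-A_\nu^-\|=O(\|P_\nu^+-P_\nu^-\|).$$

*Proof.* Rouché's theorem gives the count. The $l$th power sum of these roots is $\frac1{2\pi\mathrm j}\oint z^l(P_\nu^\pm)'/P_\nu^\pm\,dz$ over the boundary circle. This integral is Lipschitz in the coefficients near $P$. By Newton's identities, the coefficients of $A_\nu^\pm$ are polynomials in the first $D$ power sums. ∎

**Lemma 3.** *Let $A^+,A^-$ be monic of degree $D$ and divisible by $(z-z^+)^a$ and $(z-z^-)^b$, respectively, where $a+b>D$. Put $d=2D-a-b$. Then*
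$$|z^+-z^-|^{d+1}\le C\|A^+-A^-\|,$$
*where $C$ depends only on $D$ and a bound on $|z^\pm|$.*

*Proof.* Assume that $\Delta=|z^+-z^-|>0$. Differentiate both polynomials $a+b-D-1$ times and divide by the common leading coefficient. This gives monic polynomials $B^\pm$ of degree $d+1$. The first vanishes at $z^+$ to order at least $a'=D-b+1$. The second vanishes at $z^-$ to order at least $b'=D-a+1$.

Let $\Omega=(z-z^+)^{a'}(z-z^-)^{b'}$, which has degree $d+2$. The function $B^+/\Omega$ has no pole other than $z^-$ and behaves as $1/z$ at infinity, so its residue at $z^-$ is $1$. The function $B^-/\Omega$ has no pole at $z^-$. Therefore

$$1=\frac1{2\pi\mathrm j}\oint_{|z-z^-|=\Delta/2}\frac{B^+-B^-}{\Omega}\,dz.$$

On this circle, $|\Omega|\ge(\Delta/2)^{d+2}$ and $|B^+-B^-|\le C\|A^+-A^-\|$. The bound follows. ∎

The upper bound in (4), namely $\kappa\le2s+1$, is checked in the proof of Corollary 1. In particular, $\kappa$ is finite.

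**Lemma 4.** *For all $\theta^\pm\in\Theta$, $m^\pm\in\mathcal M$, and $Q^\pm\in\mathcal Q$,*
$$\|\theta^+-\theta^-\|^\kappa\le C\,\|\Pi_{\theta^+,m^+}Q^+-\Pi_{\theta^-,m^-}Q^-\|.$$

*Proof.* Suppose not. Then there is a sequence of such pairs with $\delta_\nu=\|\theta_\nu^+-\theta_\nu^-\|>0$ whose polynomial distances $\gamma_\nu$ satisfy $\gamma_\nu/\delta_\nu^\kappa\to0$. In particular, $\gamma_\nu\to0$. Pass to a subsequence on which:

- the vectors $m^\pm$ are constant;
- $\theta_\nu^\pm\to\theta^\pm$, and $Q_\nu^\pm$ converge;
- for each $i$, the unit vector along $\mu_i(\theta_\nu^+)-\mu_i(\theta_\nu^-)$ converges to some $v_i$.

Fix $\lambda$ so that $\lambda^\top v_i\ne0$ for all $i$ and $\xi\mapsto\lambda^\top\xi$ is injective on the finite set $\{\mu_i(\theta^\pm)\}$. This excludes only finitely many hyperplanes. Substituting $\lambda$ gives monic polynomials $P_\nu^\pm(z)$ of degree $N$, at distance $O(\gamma_\nu)$, with a common limit $P$.

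If $\theta^+\ne\theta^-$, then by (2) the $2r$ points $\lambda^\top\mu_i(\theta^\pm)$ are distinct. The polynomial $P$ would have at least $2(N-s)>N$ roots, counted with multiplicity. Hence $\theta^+=\theta^-$.

Let $D_i$ be the multiplicity in $P$ of $\zeta_i=\lambda^\top\mu_i(\theta^+)$. The $\zeta_i$ are distinct, so $\sum_iD_i\le N$. The vector $h=m^++m^-$ lies in $\mathcal H$, so (4) gives an index $i$ with $D_i<g_\kappa(h_i)$. That is,

$$D_i<h_i\qquad\text{and}\qquad2D_i-h_i+1\le\kappa.$$

Apply Lemma 2 at $\zeta_i$. For large $\nu$, the factor $A_\nu^\pm$ is divisible by $(z-z_\nu^\pm)^{m_i^\pm}$, where $z_\nu^\pm=\lambda^\top\mu_i(\theta_\nu^\pm)$. Lemma 3 gives $|z_\nu^+-z_\nu^-|^{2D_i-h_i+1}=O(\gamma_\nu)$.

By (2) and $\lambda^\top v_i\ne0$, the distance $|z_\nu^+-z_\nu^-|$ is eventually at least a fixed multiple of $\delta_\nu$. It also tends to zero. Thus $\delta_\nu^\kappa=O(\gamma_\nu)$, a contradiction. ∎

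The lower bounds use a Padé-type approximation showing that the exponent in Lemma 3 is attained.

**Lemma 5.** *Let $a,b\le D<a+b$ and $d=2D-a-b$. There are real polynomials $U,V$ of degrees at most $D-a$ and $D-b$, with $U(0)=V(0)=1$, such that*
$$W_+=(1+x)^aU(x)\qquad\text{and}\qquad W_-=(1-x)^bV(x)$$
*agree modulo $x^{d+1}$.*

*Proof.* Substitute $x=1/z$ and multiply by $z^D$. We then seek monic $\tilde U,\tilde V$ of degrees $D-a$ and $D-b$ such that $(z+1)^a\tilde U-(z-1)^b\tilde V$ has degree less than $q=D-d=a+b-D$. This is a system of $d$ linear equations in $d$ unknowns.

Let $U_0,V_0$ solve the homogeneous system, so that $\deg U_0<D-a$ and $\deg V_0<D-b$. The $q$th derivatives of $(z+1)^aU_0$ and $(z-1)^bV_0$ coincide. Their common value has degree less than $d$. It vanishes to order at least $D-b$ at $-1$ and at least $D-a$ at $1$, so it is zero. Both products therefore have degree less than $q\le\min(a,b)$, which forces $U_0=V_0=0$. The system is invertible. ∎

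**Lemma 6.** *Let $1\le k\le2s+1$, and let $f_1,\dots,f_r$ be regular densities. Let $m^\pm$ be nonnegative integer vectors, each summing to $N-s$. Suppose that integers $D_i$ satisfy*
$$D_i\ge\max\{m_i^+,\ m_i^-,\ g_{k-1}(m_i^++m_i^-)\},\qquad\textstyle\sum_iD_i\le N.$$
*In scenario $\pm$, let $\mathcal N$ consist of $m_i^\pm$ sensors with density $f_i$, for each $i$. For every $t$, there are parameters and attacks for the two scenarios such that any estimator has root mean square error at least $ct^{-1/(2k)}$ in one of them.*

*Proof.* Take $\theta^*=\pm\delta\mathbf e_1$ in scenario $\pm$, with $\delta$ small. The attacker assigns $D_i-m_i^\pm$ of its sensors to group $i$, which then contains $D_i$ readings. Its remaining $N-\sum_iD_i$ sensors report $0$. Its reports are independent across groups and times and independent of the noise.

We construct the reports so that, in each group, the multiset has laws at squared Hellinger distance $O(\delta^{2k})$ under the two scenarios. Fix a group with density $f$ and counts $a=m_i^+$, $b=m_i^-$, $D=D_i$. Write $f^\pm=f(\cdot\mp\delta\mathbf e_1)$.

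If $D\ge a+b$, the attacker completes the group, in either scenario, to $a$ draws from $f^+$, $b$ draws from $f^-$, and $D-a-b$ zeros. The two laws are equal.

Otherwise, $d=2D-a-b\ge k-1$. Put

$$\bar f=\frac{f^++f^-}2,\qquad u=\frac{f^+-f^-}{f^++f^-}.$$

Then $f^\pm=\bar f(1\pm u)$, $|u|\le1$, and $\int u\bar f=0$. Let $p=2k$. For $\alpha,\beta>0$, we have $|\alpha-\beta|\le p(\alpha+\beta)^{1-1/p}|\alpha^{1/p}-\beta^{1/p}|$. Together with Minkowski's integral inequality, this gives

$$\int|u|^p\bar f\le p^p\big\|(f^+)^{1/p}-(f^-)^{1/p}\big\|_{L^p}^p\le(2\delta)^p\int|\partial_1\log f|^pf.\tag{5}$$

Hence $\int u^2\bar f=O(\delta^2)$. For fixed $\eta>0$, the set $\{|u|>\eta\}$ has $\bar f$-measure $O(\delta^{2k})$.

For a polynomial $W=\sum_lw_lx^l$ of degree at most $q$, define

$$W^{[q]}(u_1,\dots,u_q)=\sum_lw_l\binom ql^{-1}S_l(u_1,\dots,u_q),$$

where $S_l$ is the $l$th elementary symmetric polynomial. This is the unique symmetric polynomial that is affine in each variable and satisfies $W^{[q]}(x,\dots,x)=W(x)$.

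Take $U,V,W_\pm$ from Lemma 5. Choose $\eta>0$ so that $U^{[D-a]}$, $V^{[D-b]}$, and $W_\pm^{[D]}$ are at least $1/2$ when all their arguments lie in $[-\eta,\eta]$. In scenario $+$, the attacker draws its $D-a$ reports from the joint density

$$\frac1{Z_+}\,U^{[D-a]}\big(u(y_1),\dots,u(y_{D-a})\big)\prod_{l=1}^{D-a}\bar f(y_l)\,\mathbf 1\{|u(y_l)|\le\eta\},$$

where $Z_+$ is the normalizing constant. Without the indicators and the factor $1/Z_+$, this expression integrates to $U(0)=1$. Since $U^{[D-a]}$ is bounded on $[-1,1]^{D-a}$, we have $Z_+=1+O(\delta^{2k})$. Scenario $-$ uses $V^{[D-b]}$ and a constant $Z_-$ in the same way.

Permute the $D$ readings uniformly at random, and let $p_\pm$ be the resulting densities relative to $\bar f^{\otimes D}$. Both are bounded uniformly for small $\delta$. Write $u_l=u(y_l)$ and $G=\{\max_{l\le D}|u_l|\le\eta\}$. On $G$, the function $Z_+p_+$ is the symmetrization of

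$$\prod_{l\le a}(1+u_l)\cdot U^{[D-a]}(u_{a+1},\dots,u_D).$$

This symmetrization is affine in each variable and has diagonal $W_+$, so it equals $W_+^{[D]}$. Likewise, $Z_-p_-=W_-^{[D]}$ on $G$.

The difference $W_+^{[D]}-W_-^{[D]}$ involves only the $S_l$ with $l\ge d+1\ge k$. Under $\bar f^{\otimes D}$, the mean square of $S_l$ is $\binom Dl(\int u^2\bar f)^l=O(\delta^{2l})$. Since $p_\pm$ are bounded away from zero on $G$,

$$\int(\sqrt{p_+}-\sqrt{p_-})^2\bar f^{\otimes D}\le C\int_G(p_+-p_-)^2\bar f^{\otimes D}+C\int_{G^c}\bar f^{\otimes D}\le C\delta^{2k}.$$

Squared Hellinger distance is subadditive over independent groups and times, and it does not increase when the groups are merged. The laws of the first $t$ multisets are therefore at squared Hellinger distance at most $Ct\delta^{2k}$. For $\delta=ct^{-1/(2k)}$ with $c$ small, their total variation distance is at most $1/2$. By Le Cam's two-point argument [12], the error is at least $\delta$ with probability at least $1/4$ in one scenario. ∎

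### 4.2. Proofs of the Main Results

*Proof of Theorem 1.* (a) The polynomial $\Pi^*\overline Q_t$ is feasible in (3), so the fitted polynomial lies within $2\epsilon_t$ of it. Lemma 4 gives $\|x_t-\theta^*\|^\kappa\le C\epsilon_t$. Both claims follow from Lemma 1, using $\mathbb E\epsilon_t^{2/\kappa}\le(\mathbb E\epsilon_t^2)^{1/\kappa}$ for the risk.

(b) There is $h\in\mathcal H$ with $\sum_ig_{\kappa-1}(h_i)\le N$. For $\kappa\ge2$, this follows from minimality in (4). For $\kappa=1$, take $h=2m$ with $m\in\mathcal M$.

An even number of the $h_i$ are odd. Rounding $h_i/2$ up for half of these and down for the rest, we can write $h=m^++m^-$ with $m^\pm\in\mathcal M$ and $m_i^\pm\le\lceil h_i/2\rceil$. Apply Lemma 6 with $k=\kappa$ and $D_i=g_{\kappa-1}(h_i)\ge\lceil h_i/2\rceil$. ∎

*Proof of Corollary 1.* Let $k=2s+1$ and $h\in\mathcal H$. If $g_k(h_i)=h_i$ for all $i$, the sum in (4) is $2(N-s)>N$. Otherwise, one term is at least $(h_i+k)/2$, and every term is at least half its argument. The sum is then at least $N-s+k/2>N$. Thus $\kappa\le2s+1$.

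Next, let $k\ge1$ satisfy $rk\le2s$, and set $h_i=\max(2N_i-k,0)$. Then $g_k(h_i)\le N_i$ and $\sum_ih_i\ge2(N-s)$. Decrease entries until $h\in\mathcal H$. Since $g_k$ is nondecreasing, $\sum_ig_k(h_i)\le N$ still holds. Thus $\kappa\ge\lfloor2s/r\rfloor+1$.

For the first equality case, note that $g_1(0)=0$ and $g_1(x)=\lfloor x/2\rfloor+1$ for integers $x\ge1$. Hence $g_1(h_i)\ge h_i-N_i+1$ whenever $0\le h_i\le2N_i$. Summing gives $\sum_ig_1(h_i)\ge N+r-2s$, so $\kappa=1$ when $r\ge2s+1$.

Finally, suppose that every $N_i>2s$, and let $k=\lfloor2s/r\rfloor+1$. Every $h\in\mathcal H$ has $h_i\ge2N_i-2s\ge k$. Therefore $\sum_ig_k(h_i)\ge N-s+rk/2>N$. ∎

*Proof of Theorem 2.* (a) Fix $\mathcal N$, for which there are finitely many choices. By symmetry of the noise, $\Pi^*=\prod_{n\in\mathcal N}(z-\rho_n^*e^{\mathrm j\omega\theta^*})$. Let

$$P^+=Q^+\prod_{n\in\mathcal N}(z-\rho_n^*e^{\mathrm j\omega\theta^+}),\qquad P^-=Q^-\prod_{l=1}^{N-s}(z-\rho_le^{\mathrm j\omega\theta^-})$$

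be feasible polynomials. As in the proof of Theorem 1(a), it suffices to show that $|\theta^+-\theta^-|\le C\|P^+-P^-\|$.

Suppose not, and take a sequence with $\|P_\nu^+-P_\nu^-\|/|\theta_\nu^+-\theta_\nu^-|\to0$ along which all parameters converge. The $\rho_n^*$ with $n\in\mathcal N$ take at least $2s+1$ distinct nonzero values, while the limits of $Q_\nu^+$ and $Q_\nu^-$ have $2s$ roots in total. The common limit $P$ therefore has a root $\zeta\ne0$, of some multiplicity $D$, at which neither of these limits vanishes.

Apply Lemma 2 at $\zeta$. For large $\nu$, the disc contains no root of $Q_\nu^\pm$. The roots of $A_\nu^\pm$ thus sum to $\beta_\nu^\pm e^{\mathrm j\omega\theta_\nu^\pm}$ with $\beta_\nu^\pm$ real, and $|\beta_\nu^+|\to D|\zeta|>0$. The two sums differ by $O(\|P_\nu^+-P_\nu^-\|)$. Multiplying their difference by $e^{-\mathrm j\omega\theta_\nu^-}$ and taking imaginary parts gives

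$$|\beta_\nu^+|\,\big|\sin\omega(\theta_\nu^+-\theta_\nu^-)\big|=O(\|P_\nu^+-P_\nu^-\|).$$

Since $|\omega(\theta_\nu^+-\theta_\nu^-)|\le\pi/2$, this is a contradiction.

(b) Choose $3s$ distinct positive variances. Give the last $s$ to the sensors in $\mathcal A$ in both scenarios. For the first $2s$, set $D_i=2$ and

$$(m_i^+,m_i^-)=(2,1)\ \ (i\le s),\qquad(m_i^+,m_i^-)=(1,2)\ \ (s<i\le2s).$$

Then add $N-4s$ to each of $m_1^+$, $m_1^-$, and $D_1$. Now $\sum_im_i^\pm=N-s$, $\sum_iD_i=N$, and $2D_i-m_i^+-m_i^-=1$ for every $i$. Lemma 6 applies with $k=2$. ∎

*Proof of Proposition 1.* Treat each coordinate separately, so that $M=1$. At time $t$, compute $\overline Y_t$ from all the data with $\lambda=1$ and the single frequency $\omega_t=t^{-1/(4N)}$. Let $x_t$ be a median of the principal arguments of its $N$ roots, divided by $\omega_t$. Assign argument $0$ to a zero root.

Lemma 1 is uniform in the frequency, so $\epsilon_t\le t^{-1/3}$ for all large $t$, almost surely. By Ostrowski's theorem [13], the roots of two monic polynomials of degree $N$ with bounded coefficients, at distance $\epsilon$, can be matched to within $C\epsilon^{1/N}$. Here $\epsilon_t^{1/N}=o(\omega_t)$.

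Because the noise has zero mean and finite variance, all $N-s$ roots of $\Pi^*$ equal $1+\mathrm j\omega_t\theta^*+O(\omega_t^2)$. More than half of the roots of $\overline Y_t$ therefore have argument $\omega_t\theta^*+o(\omega_t)$, and $x_t\to\theta^*$. ∎

*Proof of Proposition 2.* Let $K=N-1$. Let $\mathsf P_\pm$ be the joint law of the readings of the $K$ unaltered sensors when $\theta^*=\pm\delta\mathbf e_1$. For a set $E$ of such vectors, let $E'$ contain the vectors that differ from some point of $E$ in at most one sensor.

Strassen's theorem [14] gives a coupling of $\mathsf P_+$ and $\mathsf P_-$ that differs in at most one sensor, provided that $\mathsf P_+(E)\le\mathsf P_-(E')$ for all compact $E$. We verify this condition.

The Loomis–Whitney inequality for product probability measures [15] bounds the $(K-1)$th power of the measure of a set by the product of the measures of its $K$ projections that omit one sensor. Hence $\mathsf P_\pm(E')\ge\mathsf P_\pm(E)^{1-1/K}$ for open or compact $E$.

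Choose $\delta>0$ so small that the total variation distance is at most $1/4$ and each likelihood ratio $d\mathsf P_\pm/d\mathsf P_\mp$ has $2K$th moment at most $4/3$ under $\mathsf P_\mp$. If $\mathsf P_-(E)\le3/4$, Hölder's inequality gives

$$\mathsf P_+(E)\le(4/3)^{1/(2K)}\mathsf P_-(E)^{1-1/(2K)}\le\mathsf P_-(E)^{1-1/K}\le\mathsf P_-(E').\tag{6}$$

If $\mathsf P_-(E)>3/4$, let $F$ be the complement of $E'$, which is open. Then $\mathsf P_+(F)\le1-\mathsf P_+(E)\le1/2$, and $F'$ is disjoint from $E$. Applying (6) to $F$ with the signs exchanged gives $\mathsf P_-(F)\le\mathsf P_+(F')\le1-\mathsf P_+(E)$. This is the required condition.

In each round, the attacker sees the $K$ readings and samples their partner under the coupling. It reports the partner's differing entry, or $0$ if there is none. The resulting multiset has the same law under both parameter values. ∎

## 5. EXAMPLES

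The following examples are exact calculations for known, regular laws, not simulations.

**One attacked sensor.** For $N=4$ and $s=1$, (4) gives:

| Sensors of each type | $\kappa$ | Order of minimax risk |
|---|---|---|
| $(4)$ or $(3,1)$ | 3 | $t^{-1/6}$ |
| $(2,2)$ | 2 | $t^{-1/4}$ |
| $(2,1,1)$ or $(1,1,1,1)$ | 1 | $t^{-1/2}$ |

The pattern $(3,1)$ is no better than identical sensors, because the attacker can seize the odd sensor and use it against the other three. The attack on three identical sensors comes from

$$(1+x)^2(1-2x)=1-3x^2-2x^3,\qquad(1-x)^2(1+2x)=1-3x^2+2x^3.$$

These identities express that the means $(\delta,\delta,-2\delta)$ and $(-\delta,-\delta,2\delta)$ have the same first two elementary symmetric functions.

**Ozone monitoring.** The example in [1] has $N=50$ and $s=15$. With identical anonymous sensors, the rate is $t^{-1/62}$.

With four types of sizes $(13,13,12,12)$, we have $\kappa=11$ and the rate is $t^{-1/22}$. Indeed, $h=(24,24,22,0)$ gives $\sum_ig_{10}(h_i)=50$, so $\kappa>10$. In the other direction, $g_{11}(h_i)\ge(h_i+\min(h_i,11))/2$, so it suffices to check that $\sum_i\min(h_i,11)>30$ on $\mathcal H$. This is clear if at most one entry is below $11$. Otherwise, exactly two entries are below $11$, and they sum to at least $18$.

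**Adding noise.** Start with $N$ identical Gaussian sensors. Let $2s$ of them add independent Gaussian noise, each with a different positive variance, before the shuffler. No sensor has become more accurate, yet the rate improves from $t^{-1/(4s+2)}$ to $t^{-1/2}$. Modifying fewer sensors leaves at most $2s$ types and cannot give this rate.

## 6. CONCLUSION

We have studied resilient estimation when the fusion center cannot link readings across time. Provided that the attacker does not see the current uncompromised noise, any minority of attacked sensors can still be tolerated. For a bounded parameter and known, regular laws, the minimax risk has order $t^{-1/(2\kappa)}$, and $2s+1$ noise types are necessary and sufficient to recover the rate of labeled data.

Our bounds are sharp in $t$. We have not optimized their dependence on $N$ or on the separation between types, and the fit (3) is a nonconvex problem for which we claim no efficient algorithm. For unknown laws, we have located the threshold for the rate $t^{-1/2}$ in the scalar Gaussian case with $N\ge4s$. The exact rates below that threshold remain open.

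## 7. REFERENCES

[1] Y. Chen, S. Kar, and J. M. F. Moura, "Secure analytics and resilient inference for the Internet of Things," in *Proc. IEEE ICASSP*, 2019.

[2] A. Bittau et al., "Prochlo: Strong privacy for analytics in the crowd," in *Proc. ACM SOSP*, 2017.

[3] Y. Chen, S. Kar, and J. M. F. Moura, "Resilient distributed parameter estimation with heterogeneous data," *IEEE Trans. Signal Process.*, 2019, arXiv:1812.08902.

[4] X. Ren, Y. Mo, J. Chen, and K. H. Johansson, "Secure state estimation with Byzantine sensors: A probabilistic approach," *IEEE Trans. Autom. Control*, 2020, arXiv:1903.05698.

[5] N. Roy, V. Halder, G. Thoppe, A. Reiffers-Masson, M. Dhanakshirur, Naman, and A. Azor, "Tight convergence rates for online distributed linear estimation with adversarial measurements," arXiv:2604.06282, 2026.

[6] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *Proc. ICML*, 2021.

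[7] W.-N. Chen and I-H. Wang, "Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity," *IEEE Trans. Inf. Theory*, 2019, arXiv:1805.03554.

[8] W.-N. Chen and I-H. Wang, "On the price of source anonymity in heterogeneous parametric point estimation," in *Proc. IEEE ISIT*, 2019.

[9] E. W. Kamen, "Multiple target tracking based on symmetric measurement equations," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[10] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, vol. 46, 2018.

[11] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[13] R. Bhatia, L. Elsner, and G. Krause, "Bounds for the variation of the roots of a polynomial and the eigenvalues of a matrix," *Linear Algebra Appl.*, vol. 142, 1990.

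[14] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[15] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.
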